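\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{axiom}{Axiom}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pge}{\succsim}
\newcommand{\VNMS}{VNM$\star$}

\title{Utility Theory for Continuous-Time Decision Making}
\author{Claude}
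\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In discrete time, the von Neumann--Morgenstern (VNM) axioms and one axiom about the past imply the reward hypothesis, because the reward of a transition can be defined as its utility. Continuous time has no shortest transition, and the same axioms no longer produce a reward. We identify the missing condition, a continuity requirement that is uniform over decision frequencies, and prove that it is necessary and sufficient. The result covers controlled diffusions in any dimension, with general action spaces and with noise that may be controlled, degenerate, or absent. Additive preferences are represented, under all policies at once, by the integral of a reward rate, a noise term, and the change in a continuous potential. The potential can be made arbitrarily small. Memoryless preferences also have a discount rate, and they value policies as if the drift of the world were distorted. The representation is sharp: the potential cannot always be removed, and the reward rate may have to be unbounded, although it can be taken continuous in reversible deterministic worlds.
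\end{abstract}

\section{Introduction}
\label{sec:intro}

The reward hypothesis holds that any goal can be cast as the maximization of expected cumulative reward \citep{sutton2018}. \citet{sr2022} gave it an axiomatic basis. They showed that VNM-rational preferences over trajectories are represented by a sum of rewards exactly when they satisfy an \emph{additivity} axiom, and by rewards with multipliers exactly when they satisfy a weaker \emph{memorylessness} axiom. Their world is countable and its clock is discrete. They left open the case of continuous states, actions, and time. This is the setting of optimal control and of continuous-time reinforcement learning (RL), where the objective $\E\int r(X_t,\alpha_t)\,dt$ is taken as given \citep{doya2000,wang2020}.

Continuous time changes the nature of the problem. The axioms still say that the utility of a trajectory is the sum of the utilities of its pieces. But the pieces can be divided without end, and the natural candidate for a reward rate, the utility of a short piece divided by its duration, may converge nowhere. There are preferences that have an exact reward for every fixed time step and have no reward rate.

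We determine when a reward rate exists. The condition, which we call \emph{stability}, says that a small change in the start state or the stopping time changes utility only a little, however often the agent acts. It assumes no differentiability, no rate of continuity, and no integrability. For a state $X$ driven by actions $\alpha$ and a Brownian motion $W$, we prove that an additive utility is stable if and only if
\begin{equation}\label{eq:main}
u_t=\int_0^t r(X_s,\alpha_s)\,ds+\int_0^t\theta(X_s,\alpha_s)\cdot dW_s+\phi(X_t)-\phi(X_0),
\end{equation}
with $(r,\theta)$ in a class that we describe and $\phi$ continuous. One triple $(r,\theta,\phi)$ serves every start state and every policy. As a consequence, for each $\delta>0$ there is a reward rate whose expected integral is within $\delta$ of expected utility, whatever the horizon and the decision frequency. We obtain a corresponding characterization of memoryless preferences.

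The proof has two main steps. We first average the utility over a cloud of nearby trajectories, which produces approximate reward rates. These need not converge. We then shape the difference of each two successive approximations by its own optimal value function. The shaped differences are almost nonpositive, which prevents cancellation and makes their series converge absolutely.

Section~\ref{sec:background} recalls the axioms, and Section~\ref{sec:setting} moves them to continuous time. Section~\ref{sec:axiom} introduces stability. Sections~\ref{sec:additive} and~\ref{sec:memoryless} prove the two representation theorems, and Section~\ref{sec:sharp} shows that they cannot be simplified. We review earlier work in Section~\ref{sec:works} and discuss consequences and limitations in Section~\ref{sec:discussion}.

\section{Background}
\label{sec:background}

A \emph{lottery} is a finitely supported distribution on a set $\O$ of outcomes. A preference relation $\pge$ on lotteries, with indifference written $\approx$, satisfies the \emph{VNM axioms} if it is complete and transitive and has two more properties. If $L\pge M\pge N$, then $pL+(1-p)N\approx M$ for some $p\in[0,1]$. For $p\in(0,1]$, we have $L\pge M$ if and only if $pL+(1-p)N\pge pM+(1-p)N$. These axioms hold exactly when $\pge$ is represented by the expectation of some $u:\O\to\R$, which is unique up to positive affine transformation \citep{vnm1947,herstein1953}. Because lotteries are finitely supported, $\O$ may be any set.

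Let outcomes be trajectories, and write $\tau\cdot\tau'$ for $\tau$ followed by $\tau'$. Following \citet{sr2022}, we treat all empty trajectories as one outcome $\epsilon$ and set $u(\epsilon)=0$. In their two axioms below, $\tau,\tau_1,\tau_2$ end in a common state, the lotteries $L,M$ start in that state, and $N,K$ and $p\in[0,1]$ are arbitrary.

\begin{axiom}[Memorylessness]
$\tau\cdot L\pge\tau\cdot M$ if and only if $L\pge M$.
\end{axiom}

\begin{axiom}[Additivity]
The comparison $p(\tau_i\cdot L)+(1-p)N\pge p(\tau_i\cdot M)+(1-p)K$ holds for $i=1$ if and only if it holds for $i=2$.
\end{axiom}

Together with the VNM axioms, these are called the \VNMS{} and VNM+ axioms, respectively. We call a preference \emph{nondegenerate} if every state starts some trajectory that is not equivalent to $\epsilon$. The following part of the discrete theory does not depend on the clock.

\begin{proposition}[\citealp{sr2022}]\label{prop:cocycle}
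A VNM preference satisfies additivity if and only if $u(\tau\cdot\tau')=u(\tau)+u(\tau')$. A nondegenerate one satisfies memorylessness if and only if there is a multiplier $m:\O\to(0,\infty)$, necessarily unique, such that
\begin{equation}\label{eq:cocycle}
u(\tau\cdot\tau')=u(\tau)+m(\tau)u(\tau'),\qquad m(\tau\cdot\tau')=m(\tau)m(\tau').
\end{equation}
\end{proposition}

\begin{proof}
Additivity turns $\frac12\tau'+\frac12\epsilon\approx\frac12\epsilon+\frac12\tau'$ into $\frac12(\tau\cdot\tau')+\frac12\epsilon\approx\frac12\tau+\frac12\tau'$. Under memorylessness, $\tau'\mapsto u(\tau\cdot\tau')$ and $\tau'\mapsto u(\tau')$ represent the same preference, so they differ by a positive affine map. Nondegeneracy makes its slope $m(\tau)$ unique, and hence multiplicative. The converses follow by substitution.
\end{proof}

In discrete time, one finishes by calling the utility of a single transition its reward.

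\section{Extension to Continuous Time}
\label{sec:setting}

States lie in $\R^d$ and actions lie in a standard Borel space $\A$. The world evolves by
\begin{equation}\label{eq:sde}
dX_t=b(X_t,\alpha_t)\,dt+\sigma(X_t,\alpha_t)\,dW_t,\qquad X_0=x,
\end{equation}
where $W$ is an $\ell$-dimensional Brownian motion with augmented filtration $(\F_t)$. We assume that $b$ and $\sigma$ are Borel and are $C^2$ in the state. Their first and second state derivatives, and their values at the origin, are bounded uniformly in the action. There is no ellipticity assumption, and $\ell=0$ gives a deterministic world. We write $\G f(x,a)=b\cdot\nabla f+\frac12\operatorname{tr}(\sigma\sigma^\top\nabla^2f)$ for the generator and $B_R$ for the closed ball of radius $R$ about the origin.

A \emph{policy} $\pi$ has finitely many deterministic decision times $0=t_0<\dots<t_N$. At time $t_i$ it picks an action as a Borel function of the noise so far. It holds that action until the next decision time, or forever if $i=N$. There is no lower bound on the gaps. From a given start state, this includes every rule that reads past states at such times.

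A \emph{trajectory} $\tau=(x_t,a_t,w_t)_{t\le T}$ consists of a continuous state path, a right-continuous step function of actions on $[0,T)$, and a continuous noise path with $w_0=0$. Preferences are free to ignore the noise path. The segment $\tau_{s:t}$ is shifted so that its clock and its noise start at zero. An \emph{outcome set} $\O$ is a Borel set of trajectories that is closed under taking segments and concatenations, and that almost surely contains the trajectories generated by each policy from each state. The set of all trajectories is one example.

For a Borel function $F$ on $\O$, we write $F_t=F_t^{x,\pi}$ for its value on the trajectory generated up to time $t$. A \emph{process} will always be such a family, indexed by $(x,\pi)$. An identity between processes means that for every $x$ and $\pi$, almost surely, it holds for all $t$. We abbreviate
\[
I_t(r,\theta)=\int_0^tr(X_s,\alpha_s)\,ds+\int_0^t\theta(X_s,\alpha_s)\cdot dW_s,\qquad
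\Delta_t\phi=\phi(X_t)-\phi(X_0),\qquad Z^*_T=\sup_{t\le T}|Z_t|,
\]
and often omit the argument $(X_s,\alpha_s)$. The $L^p(\P)$ norm is $\|\cdot\|_p$. We use the standard \emph{restart property}: given $\F_s$, the trajectory after time $s$ is generated from $X_s$ by another policy, obtained by freezing the noise up to $s$ \citep[see][]{claisse2016}.

The axioms of Section~\ref{sec:background} now fail to produce a reward.

\begin{example}\label{ex:belt}
Our running example is a conveyor belt. We have $d=1$ and $\ell=0$, and $dX_t=dt$ under both actions $a\in\{0,1\}$. Given a continuous $F:\R\to\R$, let $u(\tau)=\int a_t\,dF(x_t)$ be the total increment of $F$ over the periods in which action $1$ is held. This preference satisfies VNM+, so every time discretization has an exact reward. Suppose that $u_t=\int_0^tr\,ds+\Delta_t\phi$ for some $r$ and $\phi$. Action $0$ shows that $\phi$ is locally absolutely continuous, and action $1$ then shows the same of $F$. If $F$ is the Cantor function, no reward rate exists.
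\end{example}

\section{An Axiom for Reward Rates}
\label{sec:axiom}

In Example~\ref{ex:belt} with the Cantor function, each policy has a utility that is continuous in the start state. But a fast policy can track the Cantor set so closely that a tiny shift of the start state destroys most of its utility. Our axiom excludes this behavior.

Random variables $\xi_n^{x,\pi}$ tend to zero \emph{uniformly in probability} (u.p.) if $\sup_{x\in B_R}\sup_\pi\P(|\xi_n^{x,\pi}|>\delta)\to0$ for all $R,\delta>0$. For processes, $Z^n\to Z$ u.p.\ means that $(Z^n-Z)^*_T\to0$ u.p.\ for every $T$.

\begin{definition}
An adapted process $Z$ with continuous paths is \emph{stable} if $Z_0$ is a continuous function of $x$ and, for every $T$,
\[
\sup_{s,t\le T,\ |s-t|\le h}\big|Z_t^{x+e,\pi}-Z_s^{x,\pi}\big|\to0\quad\text{u.p.\ as }(h,e)\to0 .
\]
\end{definition}

The two runs compared here use the same noise and the same actions. Thus the definition does not ask a feedback rule to be continuous.

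\begin{axiom}[Stability]\label{ax:stability}
The functions $u$ and $m$ are Borel, and the processes $u_t$ and $\log m_t$ are stable.
\end{axiom}

For VNM+ preferences we set $m=1$. Since $m$ is unique and $u$ is unique up to scale, the axiom depends only on the preference.

Stability is weaker than ordinary continuity. Suppose that $\A$ is a compact metric space, and that $u$ and $\log m$ extend continuously to all trajectories with measure-valued actions, under convergence of durations, uniform convergence of paths, and weak convergence of actions. The laws of $(X,W)$ are tight uniformly over policies and bounded start states, and measure-valued actions form a compact set. Uniform continuity on compact sets then gives the axiom. The axiom also admits stochastic integrals, which are usually not continuous in this sense.

We next describe the rates that will appear.

\begin{definition}
A Borel function on $\R^d\times\A$ is \emph{regular} if, on each ball, it is bounded and Lipschitz in $x$, uniformly in $a$. A Borel pair $(r,\theta)$ with values in $[-\infty,\infty]\times\R^\ell$ is \emph{admissible} if there are regular pairs $(r_n,\theta_n)$ such that
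\[
\int_0^T\big(|r-r_n|+|\theta-\theta_n|^2\big)\,dt\to0\quad\text{u.p.\ for every }T.
\]
\end{definition}

Every policy spends zero time where an admissible $r$ is infinite, so such values may be replaced by zero in computations.

\begin{lemma}\label{lem:calculus}
\begin{enumerate}
\item[(a)] The state $X$ is stable. So are continuous functions of finitely many stable processes, and u.p.\ limits of stable processes that start at zero.
\item[(b)] If $H$ is stable and $(r,\theta)$ is admissible, then $\int H\,dI(r,\theta)$ is stable. It depends continuously on $H$ under u.p.\ convergence.
\item[(c)] If $(r,\theta)$ and $(r',\theta')$ are admissible and $f:\R^d\to\R$ is continuous, then $(r+r',\theta+\theta')$, $(fr,f\theta)$, $(|r|,0)$ and $(\theta\cdot\theta',0)$ are admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
The usual moment estimates for \eqref{eq:sde} are uniform in $\pi$, so $X$ is stable. If $Z$ is stable, then splitting $[0,T]$ into short intervals shows that $Z^*_T$ is bounded in probability, uniformly in $\pi$ and in bounded $x$. The rest of (a) follows from uniform continuity on compact sets and the triangle inequality.

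For an admissible pair, $\int_0^T(|r|+|\theta|^2)\,dt$ is bounded in probability in the same sense. Stopping and Doob's inequality give
\[
\P\Big(\big(\textstyle\int G\cdot dW\big)^*_T>\delta\Big)\le \delta'/\delta^2+\P\Big(\int_0^T|G|^2dt>\delta'\Big).
\]
This proves continuity in $H$ and reduces the rest of (b) to regular pairs. For those, the integrands are uniformly bounded in probability and converge u.p.\ as $e\to0$. The inequality above handles the change of start state, and Kolmogorov's criterion, after stopping, handles the change of time. Part (c) follows from Cauchy--Schwarz and locally uniform approximation of $f$ by smooth functions.
\end{proof}

\section{Additive Decision Making in Continuous Time}
\label{sec:additive}

\begin{theorem}[Continuous-time VNM+ theorem]\label{thm:additive}
A VNM+ preference with Borel utility $u$ satisfies stability if and only if there are an admissible pair $(r,\theta)$ and a continuous potential $\phi:\R^d\to\R$ such that \eqref{eq:main} holds.

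Moreover, for any $\delta>0$ they can be chosen so that $|\phi|\le\delta$ everywhere, and $r$ is upper semicontinuous in $x$ and bounded above on each $B_R\times\A$.
\end{theorem}

Two triples give the same $u_t$ exactly when $I(r'-r,\theta'-\theta)=\Delta(\phi-\phi')$, which is the continuous-time form of reward shaping \citep{ng1999}. Appendix~\ref{app:realize} shows that every admissible pair and continuous potential come from some preference.

\begin{example}
On the conveyor belt, stability says that the total variation of $F(\cdot+e)-F$ on bounded intervals tends to zero with $e$. By the theorem and Example~\ref{ex:belt}, this forces $F$ to be locally absolutely continuous. In this simplest world we therefore recover the criterion of \citet{plessner1929}.
\end{example}

We prove the theorem for a slightly larger class, which will be needed in Section~\ref{sec:memoryless}. An \emph{additive functional} is a Borel function $A$ on $\O$ such that $A_t$ is stable and $A_t=A_s+A(\tau_{s:t})$ almost surely, for each $x$, $\pi$ and $s\le t$.

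\subsection{Localization}

The process $A_t$ need not be a semimartingale, so we integrate against it by parts. For an It\^o process $S$ and a continuous adapted $Z$ with $Z_0=0$, put
\[
(S\bullet Z)_t=S_tZ_t-\int_0^tZ_s\,dS_s .
\]
If $Z$ is an It\^o process, then $S\bullet Z=\int S\,dZ+\langle S,Z\rangle$. It follows that
\begin{equation}\label{eq:assoc}
S'\bullet(S\bullet Z)=(S'S)\bullet Z,
\end{equation}
first for It\^o processes $Z$, and then for all $Z$ by approximating $Z$ with its averages over the recent past. The stochastic integrals in such expressions are Borel functions of the trajectory. Indeed, a single measurable map on pairs of paths computes $\int Z_-\,dS$ almost surely for every c\`adl\`ag adapted $Z$ and every semimartingale $S$ \citep{karandikar1995}.

For $\chi\in C_c^\infty(\R^d)$, write $\chi\bullet A$ for $\chi(X)\bullet A$. Adding an $\F_s$-measurable constant to $A$ after time $s$ does not affect the later increments of $\chi\bullet A$. With Lemma~\ref{lem:calculus}, this shows that $\chi\bullet A$ is an additive functional, and that it depends continuously on $A$ under u.p.\ convergence. While $\chi(X)$ equals a constant, the increments of $\chi\bullet A$ are that constant times those of $A$. For a regular pair,
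\begin{equation}\label{eq:cut}
\chi\bullet I(p,q)=I(\chi p+q\cdot\sigma^\top\nabla\chi,\ \chi q).
\end{equation}

We say that $A$ is \emph{supported in $B_R$} if it is constant on time intervals during which $X$ avoids $B_R$. For such functionals, bounds in probability improve to moment bounds, by an iteration in the style of \citet{khasminskii1959}.

\begin{lemma}\label{lem:moments}
Let $A$ be an additive functional supported in $B_R$. If $\P(A^*_h>\delta)\le\frac12$ for all $x\in B_{R+1}$ and all $\pi$, then $\P(A^*_h\ge2n\delta)\le2^{-n}$ for all $x\in\R^d$, all $\pi$ and all integers $n\ge0$. In any case, $\sup_{x,\pi}\E\exp(cA^*_T)<\infty$ for all $c,T>0$.
\end{lemma}

\begin{proof}
Let $\nu$ be a bounded stopping time, and let $\nu'$ be the first time from $\nu$ onward at which $X\in B_R$. Then $A$ is constant between $\nu$ and $\nu'$. On $\{\nu'<\infty\}$, approximate $\nu'$ from above by dyadic stopping times. At these times $X$ eventually lies in $B_{R+1}$. The restart property, path continuity and Fatou's lemma give
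\[
\P\Big(\sup_{t\le h}|A_{\nu+t}-A_\nu|>\delta\ \Big|\ \F_\nu\Big)\le\tfrac12 .
\]
Taking $\nu=h\wedge\inf\{t:|A_t|\ge2n\delta\}$ proves the tail bound by induction on $n$. For the last claim, choose $\delta$ with $e^{2c\delta}<2$. Stability supplies an $h$ for which the hypothesis holds, so $\E\exp(cA^*_h)$ is bounded in $(x,\pi)$. Now restart at the multiples of $h$.
\end{proof}

\subsection{Approximate reward rates}

For a single action, the representation follows from classical arguments about Markov processes \citep[compare][]{cinlar1980}. We include them because we need joint measurability and uniform bounds.

\begin{lemma}\label{lem:one}
Let $A$ be an additive functional supported in a ball. There are Borel functions $g,k,\zeta$ on $\R^d\times\A$, with $g$ and $k$ bounded, such that under the constant action $a$, from every state $y$,
\[
A_t=\int_0^tg(X_s,a)\,ds+\int_0^t\zeta(X_s,a)\cdot dW_s-k(X_t,a)+k(y,a).
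\]
Each moment of $\int_0^T|\zeta(X_s,a)|^2ds$ is bounded uniformly in $(y,a)$.
\end{lemma}

\begin{proof}
Let $f(t)=\E A_t$, starting from $y$ under $a$. Set $g(y,a)=f(1)$ and $k(y,a)=\int_0^1f(s)\,ds$. By Lemma~\ref{lem:moments} and stability, these are bounded, and continuous in $y$. Additivity gives
\[
\E g(X_s,a)=f(s+1)-f(s),\qquad \E k(X_t,a)=\int_t^{t+1}f(s)\,ds-f(t).
\]
Hence $M_t=A_t+k(X_t,a)-k(y,a)-\int_0^tg(X_s,a)\,ds$ has mean zero from every state. It is also additive, so it is a continuous martingale. Its moments are bounded uniformly in $(y,a)$, and therefore so are those of $\langle M\rangle_T$.

Write $M=\int Z\cdot dW$ by martingale representation. The Borel function $\zeta^h(y,a)=h^{-1}\E[M_hW_h]$ satisfies
\[
\zeta^h(X_s,a)=\E\Big[h^{-1}\int_s^{s+h}Z_v\,dv\ \Big|\ \F_s\Big].
\]
For almost every $s$, the averages converge almost surely to $Z_s$ as $h\to0$. By the Hardy--Littlewood maximal inequality, their supremum over $h\le1$ is in $L^2(\P)$ for almost every $s$. Conditional dominated convergence gives $\zeta^{1/n}(X_s,a)\to Z_s$ almost everywhere. Set $\zeta=\lim_n\zeta^{1/n}$ where this limit exists, and $\zeta=0$ elsewhere.
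\end{proof}

The difficulty is that $k$ depends on the action. Each change of action leaves a term $k(x,a')-k(x,a)$, and the number of changes is unbounded over policies. The next lemma removes these terms. Its key estimate is a stochastic form of the commutator estimate of \citet{friedrichs1944} and \citet{diperna1989}.

\begin{lemma}\label{lem:approx}
Every additive functional is a u.p.\ limit of functionals $I(r_n,\theta_n)$ with regular $(r_n,\theta_n)$.
\end{lemma}

\begin{proof}
If $\chi_n=1$ on $B_n$, then $\chi_n\bullet A\to A$ u.p. By a diagonal argument, we may therefore assume that $A$ is supported in a ball. Fix $T$. Constants $C$ below do not depend on $x$, $\pi$ or $\eps$.

\emph{The flow.} Let $Y_t(y)$ be the state started from $y$ under $\pi$, so that $X_t=Y_t(x)$. Let $A_t(y)=A_t^{y,\pi}$. Under our assumptions on $b$ and $\sigma$, there is a version in which each $Y_t$ is a $C^1$ diffeomorphism of $\R^d$ \citep[Sections 4.5--4.6, applied between decision times]{kunita1990}. The Jacobian $J_t(y)=\det\nabla Y_t(y)>0$ solves
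\[
dJ=J\Big(c_0(Y,\alpha)\,dt+\sum_{j=1}^\ell c_j(Y,\alpha)\,dW^j\Big),
\]
where the $c_j$ are polynomials in the first derivatives of $b$ and $\sigma$, and hence are bounded.

By It\^o's formula, $\log J_t(y)$, $\log|Y_t(y)-X_t|$ for $y\ne x$, and $\log(1+|Y_t(y)|^2)$ have uniformly bounded drift and diffusion coefficients. Their maximal increments on $[0,T]$ thus have uniformly bounded exponential moments of every order. The inequalities of Markov and H\"older give
\begin{align}
\Big\|J^*_T(y)\,\one\big\{\min_{t\le T}|Y_t(y)-X_t|\le\eps\big\}\Big\|_4&\le C\big(1+|y-x|/\eps\big)^{-d-1},\label{eq:flow1}\\
\Big\|J^*_1(y)\,\one\big\{\min_{t\le 1}|Y_t(y)|\le R\big\}\Big\|_2&\le C_R(1+|y|)^{-d-1}.\label{eq:flow2}
\end{align}
Take $g,k,\zeta$ from Lemma~\ref{lem:one}. Under the constant action $a$, the substitution $z=Y_t(y)$ gives
\[
\int_{B_R}|\zeta(z,a)|\,dz=\int\E\int_0^1|\zeta(Y_t(y),a)|\,\one\{Y_t(y)\in B_R\}\,J_t(y)\,dt\,dy .
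\]
By Cauchy--Schwarz and \eqref{eq:flow2}, this is bounded uniformly in $a$.

\emph{The weights.} Let $\eta$ be a smooth probability density supported in $B_1$, and put $\eta_\eps=\eps^{-d}\eta(\cdot/\eps)$. Define
\[
K_t(y)=\eta_\eps\big(Y_t(y)-X_t\big)\,J_t(y),\qquad\text{so that}\qquad\int K_t(y)\,dy=1 .
\]
It\^o's formula gives $dK=J(\beta\,dt+\gamma\cdot dW)$, where $\beta(x,z,a)$ and $\gamma(x,z,a)$ are evaluated at $(X_t,Y_t(y),\alpha_t)$. To write them out, let $\bar b=b(z,a)-b(x,a)$, let $\bar\sigma_j$ be the $j$th column of $\sigma(z,a)-\sigma(x,a)$, and evaluate $\eta_\eps$ at $z-x$ and $c_j$ at $(z,a)$. Then
\[
\gamma_j=\nabla\eta_\eps\cdot\bar\sigma_j+c_j\eta_\eps,\qquad
\beta=\nabla\eta_\eps\cdot\bar b+c_0\eta_\eps+\sum_{j=1}^\ell\Big(\tfrac12\bar\sigma_j^\top\nabla^2\eta_\eps\,\bar\sigma_j+c_j\nabla\eta_\eps\cdot\bar\sigma_j\Big).
\]
Each derivative of $\eta_\eps$ costs a factor $1/\eps$ and is paired with a difference of size $O(\eps)$. Therefore
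\begin{equation}\label{eq:commutator}
\eta_\eps+|\beta|+|\gamma|\le C\eps^{-d}\,\one\{|z-x|\le\eps\}.
\end{equation}
Our approximation is
\[
A^\eps_t=\int\big(K(y)\bullet A(y)\big)_t\,dy .
\]
We will interchange $dy$ and $dW$. This is allowed for a jointly measurable, progressive integrand $f$ when $\int(\int_0^T|f|^2dt)^{1/2}dy<\infty$ almost surely \citep{veraar2012}. In each use, that quantity has finite expectation by \eqref{eq:flow1}, \eqref{eq:commutator} and the moment bounds of Lemmas~\ref{lem:moments} and~\ref{lem:one}.

\emph{$A^\eps$ is close to $A$.} Since $\int K_t(y)\,dy=1$ at all times, we have $\int K(y)\bullet A(x)\,dy=A(x)$. Thus $A^\eps-A=\int K(y)\bullet D(y)\,dy$, where $D(y)=A(y)-A(x)$. The inequalities of Minkowski, Doob and H\"older, with \eqref{eq:commutator} and \eqref{eq:flow1}, give
\[
\big\|(A^\eps-A)^*_T\big\|_2\le C\int(1+|v|)^{-d-1}\,\big\|D(x+\eps v)^*_T\big\|_4\,dv .
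\]
By Lemma~\ref{lem:moments}, all moments of $D(y)^*_T$ are uniformly bounded. Stability then implies that $\|D(x+\eps v)^*_T\|_4\to0$ as $\eps\to0$, uniformly in $\pi$ and in bounded $x$ and $v$. Hence $A^\eps\to A$ u.p.

\emph{$A^\eps$ has a rate.} Between consecutive decision times, Lemma~\ref{lem:one} and the restart property give $A(y)=N(y)-k(Y(y),\alpha)$, where $dN=g\,dt+\zeta\cdot dW$ with $g,\zeta$ evaluated at $(Y(y),\alpha)$. On such an interval,
\[
d(K\bullet A)=K\,dN+d\langle K,N\rangle+k\,dK-d(Kk).
\]
Integrate over $y$ and substitute $z=Y_t(y)$, which absorbs $J$. The last term becomes $-dk^\eps(X_t,\alpha)$, where $k^\eps(x,a)=\int\eta_\eps(z-x)k(z,a)\,dz$. This function is smooth in $x$, so It\^o's formula applies to it. We obtain $dA^\eps=dI(r^\eps,\theta^\eps)$, where
\[
r^\eps(x,a)=\int(\eta_\eps g+\gamma\cdot\zeta+\beta k)\,dz-\G k^\eps,\qquad
\theta^\eps(x,a)=\int(\eta_\eps\zeta+k\gamma)\,dz-\sigma^\top\nabla k^\eps,
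\]
and $g,k,\zeta$ are evaluated at $(z,a)$. These functions depend on neither the policy nor the start state. They are regular: $g$ and $k$ are bounded, $\zeta$ is locally integrable uniformly in $a$, and the kernels vanish for $|z-x|>\eps$ and are Lipschitz in $x$ uniformly in $(z,a)$. Finally, $A^\eps$ is continuous and starts at zero, so summing over the intervals gives $A^\eps=I(r^\eps,\theta^\eps)$.
\end{proof}

\subsection{Exact reward rates}

The rates $r^\eps$ generally diverge, since a large oscillating rate can have a small integral. We remove the oscillation by shaping with a value function. To make the value function smooth, we use the method of shaking the coefficients, due to \citet{krylov2000}.

\begin{lemma}\label{lem:shaping}
Let $p$ be regular and vanish for $x$ outside a ball. Suppose that $|\E\int_0^\infty e^{-t}p\,dt|\le\delta$ for all $x$ and $\pi$, where $\delta>0$. Then there is a smooth $\psi:\R^d\to\R$ with bounded derivatives such that $|\psi|\le2\delta$ and $p+\G\psi\le2\delta$ on $\R^d\times\A$.
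\end{lemma}

\begin{proof}
Consider the world with actions $(a,z)\in\A\times B_\eps$, coefficients $b(x+z,a)$ and $\sigma(x+z,a)$, and reward rate $p(x+z,a)$ discounted by $e^{-t}$. Let $v(x)$ be the supremum of its expected return over policies. By Gronwall's inequality, its state is within $Ce^{Ct}\eps$ in $L^2$ of the original state under the same actions $a$. Since $p$ is bounded and Lipschitz, $|v|\le2\delta$ once $\eps$ is small. The same estimate for a change of start state shows that the expected returns of all policies are uniformly equicontinuous in $x$.

Start this world at $x-z$ and hold $(a,z)$ for time $h$. Its state is then $X_t-z$, where $X$ is the original process from $x$ under $a$. Continuing nearly optimally gives
\[
v(x-z)\ge\E\Big[\int_0^he^{-t}p(X_t,a)\,dt+e^{-h}v(X_h-z)\Big].
\]
To justify the continuation, divide a large ball into finitely many small cells and use one nearly optimal policy for each cell. The combined rule is a policy, and its loss is arbitrarily small by equicontinuity and boundedness.

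Average the inequality against $\eta_\eps(z)\,dz$, and set $\psi=v*\eta_\eps$. It\^o's formula gives $\E\int_0^he^{-t}(p+\G\psi-\psi)\,dt\le0$. Dividing by $h$ and letting $h\to0$, we get $p+\G\psi\le\psi\le2\delta$ at $(x,a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
The right side of \eqref{eq:main} is stable by Lemma~\ref{lem:calculus}. Conversely, stability and Proposition~\ref{prop:cocycle} make $u$ an additive functional. We construct the representation for an arbitrary additive functional $A$. In this proof $C$ denotes absolute constants.

\emph{A rapidly converging series.} Let $A^j\to A$ be given by Lemma~\ref{lem:approx}. Put $\delta_n=2^{-n}\delta$. Take smooth $\chi_n$ supported in $B_{n+1}$ and equal to $1$ near $B_n$. For each $n$, the sequence $\chi_n\bullet A^j$ converges u.p. We can therefore choose $j_1<j_2<\cdots$ so that $D^n=A^{j_{n+1}}-A^{j_n}$ satisfies
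\[
\P\big((\chi_n\bullet D^n)^*_1>\delta_n\big)\le\tfrac12\qquad\text{for all }x\in B_{n+2}\text{ and all }\pi .
\]
Write $A^{j_1}=I(p_0,q_0)$, $D^n=I(p_n,q_n)$ and $\chi_n\bullet D^n=I(p'_n,q'_n)$. By \eqref{eq:cut}, the pair $(p_n',q_n')$ is regular, vanishes outside $B_{n+1}$, and equals $(p_n,q_n)$ on $B_n$. Lemma~\ref{lem:moments} and restarting at integer times give
\[
\|I(p'_n,q'_n)^*_T\|_2\le C(1+T)\delta_n\qquad\text{for all }x,\pi,T .
\]
Since $q_n'$ is bounded, $|\E\int_0^Tp_n'\,dt|\le C(1+T)\delta_n$. Integrating against $e^{-T}dT$ gives $|\E\int_0^\infty e^{-t}p'_n\,dt|\le C\delta_n$.

\emph{Shaping each term.} Apply Lemma~\ref{lem:shaping} to $p_n'$ to get $\psi_n$. Set $r_n=p_n'+\G\psi_n$ and $\theta_n=q'_n+\sigma^\top\nabla\psi_n$, so that $I(r_n,\theta_n)=I(p_n',q_n')+\Delta\psi_n$. With $\bar\delta_n=C\delta_n$, we have
\begin{equation}\label{eq:shaped}
|\psi_n|\le\bar\delta_n,\qquad r_n\le\bar\delta_n,\qquad\|I(r_n,\theta_n)^*_T\|_2\le(1+T)\bar\delta_n .
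\end{equation}
Consider $S=I(r_n-\bar\delta_n,\theta_n)=M-V$. Here $M=\int\theta_n\cdot dW$, and $V=\int(\bar\delta_n-r_n)\,dt$ is \emph{increasing}. Both have finite moments, because $r_n$ and $\theta_n$ grow at most linearly. Let $s=\|S^*_T\|_2\le2(1+T)\bar\delta_n$. It\^o's formula for $S^2$ gives
\[
\|M_T\|_2^2=\E S_T^2+2\,\E\int_0^TS\,dV\le s^2+2s\|V_T\|_2\le3s^2+2s\|M_T\|_2 .
\]
Thus $\|M_T\|_2\le3s$ and $\|V_T\|_2\le4s$. It follows that, for all $x$ and $\pi$,
\begin{equation}\label{eq:absolute}
\E\int_0^T|r_n|\,dt+\Big(\E\int_0^T|\theta_n|^2dt\Big)^{1/2}\le C(1+T)\delta_n .
\end{equation}

\emph{Summation.} Define
\[
r=p_0+\sum_{n\ge1}(r_n+p_n-p'_n),\qquad\theta=q_0+\sum_{n\ge1}(\theta_n+q_n-q_n'),\qquad\phi=-\sum_{n\ge1}\psi_n,
\]
with $\theta=0$ wherever its series diverges. On $B_R$, the terms of the first two series with $n\ge R$ are just $r_n$ and $\theta_n$. Since $r_n\le\bar\delta_n$ and each $r_n$ is continuous in $x$, the first series converges in $[-\infty,\infty)$. Its sum is upper semicontinuous in $x$ and bounded above on $B_R\times\A$. The last series converges uniformly, so $\phi$ is continuous and $|\phi|\le C\delta$.

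The probability that $X$ leaves $B_R$ by time $T$ tends to zero as $R\to\infty$, uniformly in $\pi$ and in bounded $x$. With \eqref{eq:absolute}, this shows that the regular partial sums $(r^{(n)},\theta^{(n)})$ converge to $(r,\theta)$ in the sense required for admissibility. By construction,
\[
A^{j_{n+1}}=I\big(r^{(n)},\theta^{(n)}\big)-\Delta(\psi_1+\dots+\psi_n).
\]
Letting $n\to\infty$ gives $A=I(r,\theta)+\Delta\phi$. Replacing $\delta$ by $\delta/C$ completes the proof.
\end{proof}

\section{Memoryless Decision Making in Continuous Time}
\label{sec:memoryless}

We now weaken additivity to memorylessness. An admissible pair $(\rho,\lambda)$ defines a process
\[
\Gamma_t=\exp I_t\big(-\rho-\tfrac12|\lambda|^2,\ \lambda\big),\qquad\text{so that}\qquad d\Gamma=\Gamma\,(-\rho\,dt+\lambda\cdot dW).
\]
We call $\rho$ the \emph{discount rate} and $\lambda$ the \emph{tilt}. The discount rate may be negative.

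\begin{theorem}[Continuous-time \VNMS{} theorem]\label{thm:memoryless}
A nondegenerate \VNMS{} preference with Borel $u$ and $m$ satisfies stability if and only if there are admissible pairs $(r,\theta)$ and $(\rho,\lambda)$, and continuous functions $\phi$ and $\kappa>0$ on $\R^d$, such that
\begin{align}
\kappa(X_0)\,m_t&=\Gamma_t\,\kappa(X_t),\label{eq:m}\\
\kappa(X_0)\,u_t&=\int_0^t\Gamma_s\,(r\,ds+\theta\cdot dW_s)+\Gamma_t\,\phi(X_t)-\phi(X_0).\label{eq:u}
\end{align}
Moreover, for any $\delta>0$ one can arrange that $|\phi|\le\delta$ and $|\log\kappa|\le\delta$.
\end{theorem}

\begin{proof}
Equations \eqref{eq:m} and \eqref{eq:u} imply stability by Lemma~\ref{lem:calculus}. Conversely, assume stability. By \eqref{eq:cocycle}, $\log m$ is an additive functional, so Section~\ref{sec:additive} represents it. Call its potential $\log\kappa$, and write its admissible pair as $(-\rho-\frac12|\lambda|^2,\lambda)$. Then $(\rho,\lambda)$ is admissible by Lemma~\ref{lem:calculus}(c), and \eqref{eq:m} holds.

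For a trajectory $\tau$ from $x$ to $y$, put $\Gamma(\tau)=m(\tau)\kappa(x)/\kappa(y)$ and $\tilde u(\tau)=\kappa(x)u(\tau)$. The pair $(\tilde u,\Gamma)$ again satisfies \eqref{eq:cocycle}, and now its multiplier is an It\^o process. This lets us undo the discounting by defining
\[
A=\Gamma^{-1}\bullet\tilde u .
\]
Since $d\Gamma^{-1}=\Gamma^{-1}dI(\rho+|\lambda|^2,-\lambda)$, Lemma~\ref{lem:calculus} shows that $A$ is stable. To check additivity, fix $s$ and use primes for functions of the trajectory after time $s$. Then $\tilde u_{s+t}=\tilde u_s+\Gamma_s\tilde u'_t$ and $\Gamma_{s+t}=\Gamma_s\Gamma'_t$. In $A_{s+t}-A_s$ the terms containing $\tilde u_s$ cancel, as do the factors $\Gamma_s$. What remains is $((\Gamma')^{-1}\bullet\tilde u')_t=A'_t$.

Thus $A$ is an additive functional, and $A=I(r_0,\theta_0)+\Delta\phi$ by Section~\ref{sec:additive}. By \eqref{eq:assoc},
\[
\tilde u_t=(\Gamma\bullet A)_t=\int_0^t\Gamma\,dI(r_0+\lambda\cdot\theta_0,\ \theta_0)+\Gamma_t\phi(X_t)-\phi(X_0)-\int_0^t\phi(X)\,d\Gamma .
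\]
This is \eqref{eq:u} with $r=r_0+\lambda\cdot\theta_0+\rho\phi$ and $\theta=\theta_0-\phi\lambda$, an admissible pair by Lemma~\ref{lem:calculus}(c). Both potentials can be made small, as in Theorem~\ref{thm:additive}.
\end{proof}

We can now compute the quantity that an agent maximizes. An \emph{episode length} is a bounded stopping time $\nu$ up to which $X$ stays in some fixed ball. The time bound and the ball may be arbitrarily large.

\begin{corollary}\label{cor:value}
Under the conclusion of Theorem~\ref{thm:memoryless}, for every $x$, $\pi$ and episode length $\nu$,
\[
\kappa(x)\,\E[u_\nu]=\E^{\Q}\Big[\int_0^\nu e^{-\int_0^t\rho\,ds}\,r\,dt+e^{-\int_0^\nu\rho\,ds}\,\phi(X_\nu)\Big]-\phi(x),
\]
where $\Q$ is a probability measure equivalent to $\P$ under which $X$ has drift $b+\sigma\lambda$ up to time $\nu$.

For a stable VNM+ preference and any $\delta>0$, there is one reward rate $r$ such that
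\[
\Big|\,\E[u_\nu]-\E\int_0^\nu r(X_t,\alpha_t)\,dt\,\Big|\le\delta\qquad\text{for all }x,\ \pi\text{ and }\nu .
\]
\end{corollary}

\begin{proof}
Take a smooth, compactly supported $\chi\ge0$ that equals $1$ on the ball. By Lemma~\ref{lem:calculus}, $\int\chi(X)(|r|+|\rho|+|\theta|^2+|\lambda|^2)\,dt$ is an additive functional. By Lemma~\ref{lem:moments}, it has exponential moments of every order. Hence Novikov's condition holds for $\lambda$ up to $\nu$, the variable $\Gamma^*_\nu$ has all moments, and $\int_0^\nu\Gamma\theta\cdot dW$ has mean zero. Set $d\Q/d\P=\Gamma_\nu\exp(\int_0^\nu\rho\,ds)$, take expectations in \eqref{eq:u}, and apply Girsanov's theorem. The second claim follows in the same way from \eqref{eq:main} with $|\phi|\le\delta/2$.
\end{proof}

\section{Sharpness of the Representation}
\label{sec:sharp}

The usual objective of continuous-time RL has a locally bounded reward rate, no potential, and no tilt. The following examples show that the axioms guarantee none of these simplifications. In each, $\O$ consists of the trajectories that obey the dynamics.

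\begin{example}[Potentials are needed]
On the conveyor belt, let $u_t=\Delta_tF$ with $F$ continuous and nowhere differentiable. This goal-seeking preference is additive and stable, but $u_t$ is not the integral of any rate. In discrete time, every difference of potentials is a cumulative reward \citep{sr2022}. In continuous time this holds only approximately. Likewise, $m_t=\exp\Delta_tF$ and $u=m-1$ show that $\kappa$ cannot be dropped.
\end{example}

\begin{example}[The tilt is needed]\label{ex:investor}
Let $dX=dW$ be a price and let $a\in\{0,1\}$ be a holding. An investor with exponential utility of gains has $m_t=\exp(-\int_0^t\alpha\,dX)$ and $u=1-m$. This preference is nondegenerate, memoryless and stable. Suppose that \eqref{eq:m} held with $\lambda=0$. Action $0$ would show that $\log\kappa(X_t)$ has finite variation. The state process is the same under action $1$, so $X$ would have finite variation, which is false. The same argument for $u_t=\int_0^t\alpha\,dX$ shows that $\theta$ is needed in \eqref{eq:main}.
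\end{example}

\begin{example}[Unbounded rates are needed]
An agent in the plane moves east or north at unit speed. Let $u_t=\int_0^tr\,ds$, with $r(x,\text{east})=-|x|^{-1/2}$ and $r(x,\text{north})=0$. The sum $x_1+x_2$ grows at unit speed, and $|x|\ge|x_1+x_2|/\sqrt2$. The truncations $\max(r,-n)$ therefore show that $r$ is admissible, so $u$ is stable.

Cross the square $[0,\eps]^2$ along its boundary. Going east and then north has utility $-2\sqrt\eps$. Going north and then east has utility at least $-\sqrt\eps$. A potential contributes equally to the two routes, and a rate bounded near the origin separates them by only $O(\eps)$. So no representation of $u$ has a locally bounded rate.
\end{example}

The last example depends on the agent being unable to go back.

\begin{proposition}\label{prop:reversible}
Suppose that $\ell=0$ and that every action $a$ has a reverse $\bar a$ with $b(\cdot,\bar a)=-b(\cdot,a)$. Then the rates $r$ and $\rho$ in Theorems~\ref{thm:additive} and~\ref{thm:memoryless} can be chosen continuous in $x$ and bounded on each $B_R\times\A$.
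\end{proposition}

\begin{proof}
By \eqref{eq:shaped}, $|\int_0^1r_n\,dt|\le2\bar\delta_n$ along every trajectory. Alternating between $a$ and $\bar a$ ever faster keeps the state ever closer to $x$, so $|r_n(x,a)+r_n(x,\bar a)|\le4\bar\delta_n$. Together with $r_n\le\bar\delta_n$, this gives $|r_n|\le5\bar\delta_n$. The series for $r$ thus converges uniformly on each $B_R\times\A$. In Theorem~\ref{thm:memoryless}, this applies to $\rho$ and $r_0$, and hence to $r=r_0+\rho\phi$.
\end{proof}

\section{Related Works}
\label{sec:works}

Our starting point is the work of \citet{sr2022}, from which we take the two axioms and Proposition~\ref{prop:cocycle}. Related reward theorems are due to \citet{pitis2019} and \citet{bowling2023}. Later work treats lexicographic preferences \citep{sro2025} and the existence of optimal policies without reward \citep{carr2024}. See \citet{abel2026} for a recent overview. All of these results concern discrete time.

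In economics, \citet{uzawa1968} proposed utility with a variable discount rate, and \citet{epstein1983} axiomatized its discrete-time form. The closest continuous-time result that we know is that of \citet{hara2016}, who carried Epstein's axioms over to consumption paths. \citet{pivato2021} characterizes discounted integrals over continuous paths, and \citet{bastianello2026} study discounted subjective expected utility in continuous time. These works concern streams of outcomes. In our setting, trajectories are constrained by controlled stochastic dynamics, and the representation has to include potentials, noise terms and unbounded rates.

Additive functionals of a \emph{single} Markov process have a long history \citep{mckean1961,fukushima1979,cinlar1980}. In particular, \citet{tanaka1963} wrote continuous additive functionals of one-dimensional Brownian motion as a stochastic integral plus a potential difference. Lemma~\ref{lem:one} belongs to this tradition. Theorem~\ref{thm:additive} adds one potential that works for all controls, whose laws may be mutually singular. The factorization \eqref{eq:m} resembles the one that \citet{hansen2009} use for multiplicative functionals of an uncontrolled process. On the deterministic side, \citet{depauw2009} represent charges, which are certain continuous linear functionals on normal currents, as a continuous form plus the differential of a continuous form. Proposition~\ref{prop:reversible} is an analogue of their one-dimensional case for control systems.

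The main tools in our proof are borrowed. They are commutator estimates \citep{friedrichs1944,diperna1989}, stochastic flows \citep{kunita1990}, shaking of coefficients \citep{krylov2000}, and shaping by a value function \citep{ng1999}. To our knowledge, their use to construct a reward rate is new, as are Theorems~\ref{thm:additive} and~\ref{thm:memoryless}.

\section{Discussion}
\label{sec:discussion}

The reward hypothesis holds in continuous time for stable additive preferences. It holds exactly if a terminal potential is allowed, and otherwise up to an arbitrarily small error that does not grow with the horizon. Stability is what separates having a reward for each time step from having one admissible rate for all of them. This distinction matters when a goal is specified at one control frequency and pursued at another.

For memoryless preferences, the discrete-time multiplier splits into a discount rate, a tilt, and a state-dependent change of units. By Corollary~\ref{cor:value}, an agent with a tilt values policies exactly as an ordinary discounting agent would in a world with drift $b+\sigma\lambda$. An inverse RL method that fits only rewards and discounts may therefore mistake an attitude to risk, such as that of Example~\ref{ex:investor}, for a false belief about the dynamics.

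Our results have limits. The dynamics have no jumps and their coefficients are $C^2$. Policies hold their actions over intervals, although these may be arbitrarily short. We assume stability of the multiplier, and we do not know whether it can be derived from stability of the utility. Finally, we have characterized objectives, and have not addressed the existence of optimal policies or how to learn the rates from comparisons.

\appendix

\section{Realization of All Admissible Rates}
\label{app:realize}

Stochastic integrals are defined up to null sets, whereas the axioms refer to individual trajectories. We check here that this gap does not restrict the rates that can occur.

\begin{proposition}
Let $(r,\theta)$ and $(\rho,\lambda)$ be admissible, and let $\phi$ and $\kappa>0$ be continuous. There are an outcome set and Borel functions $u$ and $m>0$ on it that satisfy \eqref{eq:cocycle} for every concatenation, and also satisfy \eqref{eq:m} and \eqref{eq:u}. If $\rho=0$, $\lambda=0$ and $\kappa=1$, one can take $m=1$.
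\end{proposition}

\begin{proof}
Suppose that $\O$ is an outcome set and that $\Gamma:\O\to(0,\infty)$ is Borel, multiplicative, continuous along each trajectory, and stable. We construct a smaller outcome set $\O'$ and a Borel function $U$ on it, continuous along each trajectory, such that
\[
U(\tau\cdot\tau')=U(\tau)+\Gamma(\tau)U(\tau'),\qquad U_t=\int_0^t\Gamma\,dI(r,\theta).
\]
Choose bounded regular pairs $(r_n,\theta_n)$ such that $(\int\Gamma\,dI(r-r_n,\theta-\theta_n))^*_n$ exceeds $2^{-n}$ with probability at most $2^{-n}$, for all $x\in B_n$ and all $\pi$. For $\tau$ of duration $T$, put
\[
U^n(\tau)=\int_0^T\Gamma(\tau_{0:s})\Big(r_n(x_s,a_s)+\theta_n(x_s,a_s)\cdot\frac{w_{(s+h_n)\wedge T}-w_s}{h_n}\Big)ds .
\]
Under a policy, the noise term equals $\int\bar H\cdot dW$, where $H=\Gamma\theta_n$ and $\bar H_t=h_n^{-1}\int_{(t-h_n)^+}^tH_s\,ds$. Between decision times, the oscillation of $H$ is controlled by those of $\Gamma$ and $X$. Hence $\int_0^n|\bar H-H|^2dt\to0$ in probability as $h_n\to0$, uniformly over $x\in B_n$ and over policies with at most $n$ decision times. Choose $h_n$ so small that $(\int(\bar H-H)\cdot dW)^*_n$ exceeds $2^{-n}$ with probability at most $2^{-n}$ for all of these, and so that $h_n^{1/3}\sup|\theta_n|\le2^{-n}$. By Borel--Cantelli, for every $x$ and $\pi$, the processes $U^n_t$ converge almost surely to $\int_0^t\Gamma\,dI(r,\theta)$, locally uniformly in $t$.

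Let $\O'$ consist of those $\tau\in\O$ whose noise path is $\frac13$-H\"older and for which $U^n(\tau_{0:t})$ converges uniformly in $t$. Let $U$ be the limit. Concatenation changes the integrand of $U^n$ only within time $h_n$ before the junction. For trajectories with $\frac13$-H\"older noise, we therefore have
\[
\big|U^n(\tau\cdot\tau'_{0:t})-U^n(\tau)-\Gamma(\tau)U^n(\tau'_{0:t})\big|\le C_{\tau,\tau'}\,h_n^{1/3}\sup|\theta_n|\to0,
\]
uniformly in $t$. Thus $\O'$ is closed under segments and concatenation, and $U$ has the stated properties.

Apply the construction first to the set of all trajectories, with multiplier $1$ and the pair $(-\rho-\frac12|\lambda|^2,\lambda)$. Let $\Gamma$ be the exponential of the result, or simply take $\Gamma=1$ if that pair is zero. Apply it again with this $\Gamma$ and the pair $(r,\theta)$. For $\tau$ from $x$ to $y$, set
\[
m(\tau)=\frac{\Gamma(\tau)\kappa(y)}{\kappa(x)},\qquad u(\tau)=\frac{U(\tau)+\Gamma(\tau)\phi(y)-\phi(x)}{\kappa(x)} .
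\]
Substitution verifies \eqref{eq:cocycle}, \eqref{eq:m} and \eqref{eq:u}.
\end{proof}

\end{document}
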